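# Randomised Local Learning Attains the Full Capacity of Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what a gated linear network can learn when every neuron minimises only its own loss. The capacity theorem of Veness et al. (2017) controls the error on single gating cells, and under its hypotheses a network can fail on exclusive-or at every depth. We show that an arbitrarily small amount of randomisation removes this obstruction. A network of width two trained by randomised exponential weights converges almost surely to the best predictor that can be computed from its gates. We also show that a small perturbation of any no-regret learner gives a finite-time guarantee, on arbitrary data sequences, against all weight settings of a reference network of bounded depth and norm. The resulting rates in sample size and depth are optimal.

## 1 Introduction

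This paper concerns the gap between what a gated linear network (GLN) can represent and what it can learn by local training. Veness et al. (2017) call these its *capacity* and its *effective capacity*. Their main theorem shows that, given unlimited data and depth, the network matches the average of the target on each cell of each gating function. This identifies the target when linear combinations of cell indicators are dense. Otherwise it may say very little, and they give an exclusive-or target that the network can represent but never learns. They also leave finite-time guarantees open.

Our main result is that the gap closes once neurons choose their weights at random among nearly optimal ones. The error then vanishes on all finite *intersections* of cells, so the gates only need to generate the σ-algebra.

### 1.1 Related Work

#### 1.1.1 Gated linear networks

GLNs were developed further by Veness et al. (2021), who sketch, without proof, rates of convergence to the best locally learnable predictor. Sezener et al. (2020) give asymptotic results for contextual bandits. Both take their universality guarantees from the 2017 theorem. We know of no result that enlarges the class of learnable targets for a given family of gates.

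#### 1.1.2 Networks of local learners

Kearns et al. (2026) study agents that fit a linear predictor to a few features and to their parents' predictions. Bateni et al. (2026a,b) extend this model to logistic loss. They find the optimal excess population loss $\Theta(M^2/D)$ on paths of depth $D$ in which every $M$ consecutive agents see all the features. Online gradient boosting (Beygelzimer et al., 2015) gives finite-time guarantees against the span of a base class. In each case the benchmark is linear in what the individual learners see.

Exclusive-or is also the classical obstruction to aggregating information by exchanging predictions (Geanakoplos and Polemarchakis, 1982). Collina et al. (2025) avoid it through a weak learning condition. Our benchmark contains products of gates of every order, and we assume no such condition.

#### 1.1.3 Miscellaneous

Abbe et al. (2021) show that layerwise training learns high-order monomials when the target contains a staircase of lower-order ones. We need no staircase. Having small average error on a family of sets is known as multiaccuracy (Hébert-Johnson et al., 2018).

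Several of our tools are standard. The passage from small correlations to small loss is the relaxed greedy argument of Jones (1992), and our comparator class follows Rahimi and Recht (2008). Reusing one random seed in all rounds appears in Kalai and Vempala (2005). Lemma 9(a) is the simulated annealing bound of Kalai and Vempala (2006), in its form for convex functions. The contraction used to prove that lemma is familiar from Blum and Kalai (1999). Definition 2 resembles the shrink-and-perturb heuristic of Ash and Adams (2020).

### 1.2 Contribution

We prove the following.

- A capacity theorem in which single cells are replaced by intersections of any number of cells. It identifies the limit of the network as the conditional expectation of the target given all the gates (Theorem 1).
- A finite-time, finite-depth version for arbitrary sequences and arbitrary no-regret learners. Its first-order case applies to unmodified GLNs (Theorem 3).
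- Lower bounds that match its dependence on sample size, depth and comparator norm (Proposition 4).

### 1.3 Paper Outline

Section 2 describes the model and the learning rule. Section 3 states and discusses the results. The proofs are in the appendices.

## 2 Gated Linear Networks

### 2.1 Notation

An example consists of side information $z$ in a measurable space $\mathcal Z$ and a label $x\in\{0,1\}$. Let $\sigma(u)=1/(1+e^{-u})$. The logarithmic loss of the prediction $\sigma(u)$ is
$$\ell(u,x)=\log(1+e^u)-xu .$$
Its derivative in $u$ is $\sigma(u)-x$, and its second derivative lies in $(0,1/4]$. We write $\mathcal D(p,q)$ for the Kullback–Leibler divergence between Bernoulli distributions. A *context function*, or gate, is a measurable map from $\mathcal Z$ to a finite set $\mathcal C$. Its *cells* are its nonempty level sets.

### 2.2 Model

We use the model of Veness et al. (2017), written in logits and, as in their capacity theorem, without base predictors. Each layer has a bias and $K\ge2$ further neurons. Neuron $(i,k)$ has a context function $c_{ik}$ and a weight vector
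$$w_{ikA}\in\mathcal W=[-b,b]^{K+1},\qquad b\ge 1,$$
for each cell $A$ of $c_{ik}$. Starting from $u_{0k}=0$, set
$$q_i=(1,u_{i1},\dots,u_{iK}),\qquad u_{ik}(z)=w_{ikA}\cdot q_{i-1}(z)\ \text{ for }z\in A,\qquad p_{ik}=\sigma(u_{ik}).$$
The standard basis of $\mathbb R^{K+1}$ is $e_0,\dots,e_K$, with $e_0$ the bias direction. A superscript $(t)$ marks the value of a quantity in round $t$.

**Intersections of cells.** Let $\mathcal S_{i,m}$ be the family of sets $A_1\cap\dots\cap A_m$, where $A_s$ is a cell of some neuron in layer $i+s$. Given an average $\langle\cdot\rangle$ over examples, define
$$\gamma_{i,m}=\max_k\max_{S\in\mathcal S_{i,m}}\big|\langle (x-p_{ik})\mathbf 1_S(z)\rangle\big| .$$
In this notation, the theorem of Veness et al. (2017) gives $\sum_i\gamma_{i,1}^2=O(1)$ in the limit of infinite data.

**Homogeneous networks.** A network is *homogeneous* if the tuples $c_i=(c_{i1},\dots,c_{iK})$ are drawn independently from one distribution with countable support, and independently of everything else. Let $\mathcal G$ be the set of context functions that occur with positive probability. One example repeats the same gates in every layer. Another has $K=2$ and samples each gate from a countable family.

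For a homogeneous network, $\mathcal H_m(B)$ is the class of functions $g(z)=\mathbb E[g_{c_{1:m}}(z)]$ where, for each value of $c_{1:m}=(c_1,\dots,c_m)$,
$$g_{c_{1:m}}=\sum_{S\in\mathcal S_{0,m}}\alpha_S\mathbf 1_S,\qquad \sum_S|\alpha_S|\le B .$$
The coefficients may depend on $c_{1:m}$.

An intersection of at most $m$ cells from $\mathcal G$ belongs to $\mathcal S_{0,m}$ with some probability $\pi>0$, so its indicator lies in $\mathcal H_m(1/\pi)$. Expanding along paths, *the logit of every depth-$m$ GLN with gates from $\mathcal G$, whatever its width and weights, lies in $\mathcal H_m(B)$ for a finite $B$*.

### 2.3 Learning in Gated Linear Networks

If the learner at neuron $(i,k)$ proposes logits $v^{(t)}_{ik}$, its regret against a set $\mathcal V\subseteq\mathcal W$ is
$$R_{ik}(n;\mathcal V)=\sum_{t\le n}\ell(v_{ik}^{(t)},x_t)-\sum_A\min_{w\in\mathcal V}\sum_{t\le n:\,z_t\in A}\ell(w\cdot q_{i-1}^{(t)},x_t).$$

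Our first result concerns randomised exponential weights (see Cesa-Bianchi and Lugosi, 2006), run at all neurons simultaneously. Layer $i$ has a temperature $\lambda_i>0$. For a cell $A$ of a neuron in that layer, let
$$\hat\Phi_t(w)=\frac1t\sum_{s\le t:\,z_s\in A}\ell(w\cdot q^{(s)}_{i-1},x_s),\qquad \hat\Phi_0=0 .$$
The weight used in round $t+1$ is sampled from the density proportional to $\exp(-\hat\Phi_t/\lambda_i)$ on $\mathcal W$, so the learning rate is $1/(\lambda_it)$.

The same seed is used in every round. Each neuron and cell holds its own independent sequence $(W_j,U_j)_{j\ge1}$ of uniform points in $\mathcal W\times[0,1]$, and plays the first $W_j$ for which
$$U_j\le\exp(-\hat\Phi_t(W_j)/\lambda_i).\tag{1}$$
We call this rule *seeded exponential weights*.

## 3 Effective Capacity under Randomised Learning

Suppose that $z\sim\mu$ and $\mathbb P(x=1\mid z)=f(z)$. Let $f_{\mathcal G}$ be the conditional expectation of $f$ given the σ-algebra generated by $\mathcal G$. Every network with gates from $\mathcal G$ is measurable with respect to this σ-algebra, so no architecture or choice of weights has smaller expected loss than $f_{\mathcal G}$. The main theorem says that local learning reaches it.

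**Theorem 1 (Capacity).** *Let $(z_t,x_t)$ be independent and identically distributed, with arbitrary $\mu$ and arbitrary measurable $f:\mathcal Z\to[0,1]$. Train a GLN of width $K\ge2$ by seeded exponential weights with $1\ge\lambda_1\ge\lambda_2\ge\dots>0$.*

1. *With probability one the weights of each neuron change only finitely often. The average regret $R_{ik}(n;\mathcal W)/n$ converges almost surely, and its limit has mean at most $|\mathcal C|(K+1)\lambda_i$.*

2. *Let $p^*_{ik}$ be the limiting predictions, and define $\gamma_{i,m}$ from them and the population average. For any context functions and all $1\le m\le L$,*
$$\sum_{i=0}^{L-m}\lambda_{i+m}\,\mathbb E\left[\left(\frac{\gamma_{i,m}}{\sqrt{\lambda_{i+1}}}\right)^{1/m}\right]\le144\,m^2|\mathcal C|K^3\left(1+\sum_{i=1}^L\lambda_i\right).$$

3. *Suppose the network is homogeneous and $\lambda_i=\lambda/(i\log^2(i+2))$, where $\lambda\in(0,1]$ is arbitrary. Then with probability one*
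$$\lim_{i\to\infty}\max_k\int\mathcal D\big(f_{\mathcal G}(z),p^*_{ik}(z)\big)\,d\mu(z)=0 .$$

The assumptions on the data and on the learner can both be dropped if the randomness is added explicitly. For $\tau_i>0$, define
$$\mathcal T_i=\{e_j+s\tau_ie_0:\ 1\le j\le K,\ s\in\{-1,0,1\}\},$$
$$\mathcal U_i=\mathcal T_i\cup\{0\}\cup\{(1-\tau_i)e_j:1\le j\le K\}.$$
A weight in $\mathcal T_i$ copies one parent and shifts its logit by at most $\tau_i$.

**Definition 2.** *Let $\theta\in[0,1/2]$ and $1/2\ge\tau_1\ge\tau_2\ge\dots>0$. In an **anchored** network each neuron runs a deterministic online learner, which sees its context values, its inputs and the past labels, and proposes a logit $v_{ik}^{(t)}$. Before training, each neuron draws for each of its cells an independent uniform anchor $\xi_{ikA}\in\mathcal T_i$. When $z_t\in A$, the neuron outputs*
$$u_{ik}^{(t)}=(1-\theta)v_{ik}^{(t)}+\theta\,\xi_{ikA}\cdot q^{(t)}_{i-1}.$$

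Thus a learned weight $w$ is replaced by $(1-\theta)w+\theta\xi$, and $\theta=0$ gives an ordinary GLN. Put
$$\Lambda_1=7K^2,\qquad \Lambda_m=7K^2(3K/\theta)^{m-1}\quad(m\ge2).$$

**Theorem 3.** *Fix any sequence $(z_t,x_t)_{t\le n}$ and an anchored network of depth $L$ whose learners always satisfy $R_{ik}(n;\mathcal U_i)\le\rho n$, where $\rho\in(0,1/4]$. Let $1\le m\le L$, with $m=1$ if $\theta=0$.*

1. *Define $\gamma_{i,m}$ by averaging over the $n$ rounds, using the predictions actually made. For any context functions,*
$$\sum_{i=0}^{L-m}\tau_{i+1}\mathbb E[\gamma_{i,m}]\le\Lambda_m\left(\log2+L\rho+\sum_{i=1}^L\tau_i^2\right).$$

2. *Suppose the network is homogeneous and let $\Gamma\ge2m(B\Lambda_m+2)$. Take $\tau_i=\max\{\sqrt\rho,\min\{1/2,\nu_i\}\}$, with either the schedule $\nu_i=\Gamma/i$ or the schedule $\nu_i=i^{-1/2}$. Then for all $k$ and all $g\in\mathcal H_m(B)$,*
$$\mathbb E\left[\frac1n\sum_{t=1}^n\Big(\ell(u_{Lk}^{(t)},x_t)-\ell(g(z_t),x_t)\Big)\right]\le3\Gamma\big(\sqrt\rho+\nu_L\big).\tag{2}$$

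Theorems 1 and 3 are proved in Appendices A and B.

**Interpretation of Theorems 1 and 3.** Taking $\lambda_i=1/L$ in Part (2) of Theorem 1 shows that, for every fixed $m$, a typical layer has $\gamma_{i,m}=O(L^{-1/2})$. This order was previously known for $m=1$. In Part (3), the expected limiting average regrets of all the neurons in the infinite network sum to $O(\lambda)$, which can be made as small as we like.

In Theorem 3 the schedule $\nu_i=i^{-1/2}$ does not depend on $m$ or $B$, so one network competes with all the classes $\mathcal H_m(B)$ at once. Two choices of learner are worth noting.

- (*Gradient descent*) Run online gradient descent on $\mathcal W$ and clip its proposals to $[-\log n,\log n]$. Clipping costs at most $1/n$ per round and bounds every logit by $1+\log n$. The single-neuron regret bound of Veness et al. (2017, Section 3.2) then gives $\rho=O(bK\sqrt{|\mathcal C|/n}\,\log n)$. With $\theta=0$, Equation (2) is a finite-time guarantee for ordinary GLNs.
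- (*Bayesian mixing*) In each cell, use the Bayesian mixture of the $4K+1$ predictions $\sigma(w\cdot q_{i-1})$, $w\in\mathcal U_i$, with a uniform prior. This takes $O(K)$ time per neuron and round, and gives $\rho=|\mathcal C|\log(4K+1)/n$.

With Bayesian mixing and the tuned schedule, for $B\ge1$ and fixed $K,|\mathcal C|,\theta,m$, the bound (2) becomes
$$O\left(\frac B{\sqrt n}+\frac{B^2}L\right).$$
Neither term can be improved.

**Proposition 4.** *Let $\mathcal Z=\{-1,1\}^d$, and let each gate read an independent, uniformly chosen coordinate. For every anchored network there are a sequence and a function $g\in\mathcal H_1(B)$ for which the left side of (2) is at least*

1. *$B/(16\sqrt n)$, if $d=2^n$ and $B\le\sqrt n$;*
2. *$B^2/(800KL)$, if $d=2KL$ and $B^2\le d$.*

The proof is in Appendix C. Splitting each cell by one gate from each later layer gives $\mathcal H_1(B)\subseteq\mathcal H_m(2^{m-1}B)$, so the same orders hold for every fixed $m$.

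**Intuition on parity.** Let the label be determined by the product of uniform signs $z_1z_2$. A first-layer neuron gated on $z_1$ has nothing to learn, so it outputs a random function of $z_1$ of size $\tau\approx\sqrt\lambda$. This costs order $\tau^2$. Inside either cell of a second-layer neuron gated on $z_2$, however, the losses of the parents now differ by order $\tau$. Choosing the better parent gains much more than the noise cost.

For $z_1z_2z_3$ the second-layer neuron is indifferent between its parents. For that very reason its weights on them fluctuate at order one, independently in its two cells. Its output acquires a $z_1z_2$ component that is still of size $\tau$, which the third layer can exploit. Each additional order loses only a constant factor, rather than another power of $\tau$.

**Applications.**

- (*Universality*) By Theorem 1, every $f$ is learned if and only if $\mathcal G$ generates the σ-algebra of $\mathcal Z$ up to $\mu$-null sets. Width two suffices.
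- (*Coordinate gates*) Single-bit gates on $\{0,1\}^d$, and the thresholds $\mathbf 1\{z_j\ge r\}$ with $r\in\mathbb Q$ on $\mathbb R^d$, are therefore universal for every Borel $\mu$. For these gates the 2017 theorem controls only the conditional means of the residual given one coordinate.
- (*Decision trees*) Let every layer contain all $d$ single-bit gates. A decision tree of depth $m$ with $N$ leaves and leaf logits in $[-1,1]$ lies in $\mathcal H_m(N)$. With Bayesian mixing, $\theta=1/2$ and $L=n$, the expected regret against every such tree is at most $Nd^{O(m)}\sqrt n$ on any sequence.

**Remark 5 (Exact local optimisation fails).** Suppose a nonzero $h$ with $|h|\le1$ integrates to zero on every cell, and put $f=(1+h)/2$. A neuron with constant inputs then has optimal prediction $1/2$ on each cell. By induction, exactly optimal neurons predict $1/2$ at every depth. These are the limits reached by no-regret learners in the 2017 theorem. Hence Part (3) of Theorem 1 holds for every $\lambda\in(0,1]$ and is false at zero temperature.

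**Remark 6 (The order of limits).** Anchoring adds at most $2\theta$ to a neuron's expected loss per round (see Appendix B). Use gradient descent with $\theta=1/\log n$ and $L=n$. Then every neuron has expected regret $o(n)$, and by (2) the network has expected regret $o(n)$ against every fixed GLN with gates from $\mathcal G$. Sublinear local regret is thus compatible with full capacity when depth grows with the sample size.

**Remark 7 (Limitations).** Theorem 1 concerns one learning rule, and the rejection sampler (1) is slow at low temperature. Theorem 3 allows efficient learners, but holds in expectation for sequences chosen independently of the network's randomness. The bounds on $\gamma_{i,m}$ are at least exponential in $m$, and we do not claim this dependence is optimal. We do not know whether random initialisation alone has the same effect on plain gradient descent.

## 4 Conclusion

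With exactly optimal neurons, a GLN is universal only when its cell indicators span a dense subspace. With slightly randomised neurons it is enough that the cells generate the σ-algebra, and in all cases the network converges to the best predictor its gates allow. The same mechanism gives finite-time guarantees against the weights of a reference network chosen in hindsight.

## References

E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.

J. Ash and R. Adams. On warm-starting neural network training. *NeurIPS*, 2020.

M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Networked information aggregation for binary classification. arXiv:2605.01082, 2026a.

M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026b.

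A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. *NeurIPS*, 2015.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. arXiv:2504.06075, 2025.

J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 28, 1982.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.

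A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 2006.

M. Kearns, A. Roth, and E. Ryu. Networked information aggregation via machine learning. *SODA*, 2026.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.

E. Sezener, M. Hutter, D. Budden, J. Wang, and J. Veness. Online learning in contextual bandits using gated linear networks. *NeurIPS*, 2020.

J. Veness, T. Lattimore, A. Bhoopchand, A. Grabska-Barwinska, C. Mattern, and P. Toth. Online learning with gated linear networks. arXiv:1712.01897, 2017.

J. Veness, T. Lattimore, D. Budden, et al. Gated linear networks. *AAAI*, 2021.

## Appendix A. Proof of Theorem 1

We begin with notation and a lemma that serve both theorems.

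- For Theorem 1, $\langle\cdot\rangle$ is the population average, the logits are those of the limiting network, $\tau_i=\sqrt{\lambda_i}$, and $\mathcal V_i=\mathcal W$.
- For Theorem 3, $\langle\cdot\rangle$ is the average over rounds, the logits are functions of the round, and $\mathcal V_i=\mathcal U_i$.

In both cases $\mathcal T_i\subseteq\mathcal V_i$. The symbol $\mathbb E$ averages over gates and seeds or anchors. The σ-algebra $\mathcal F_i$ is generated by all the gates and by the seeds or anchors of layers $1,\dots,i$.

Write $\Phi_S(u)=\langle\mathbf 1_S(z)\ell(u,x)\rangle$ and $\Phi=\Phi_{\mathcal Z}$. For a cell $A$ of neuron $(i,k)$, let
$$\psi_{iA}(w)=\Phi_A(w\cdot q_{i-1})-\min_{w'\in\mathcal V_i}\Phi_A(w'\cdot q_{i-1}).$$
With $A$ ranging over the cells of that neuron, define
$$O_{ik}=\sum_A\min_{w\in\mathcal V_i}\Phi_A(w\cdot q_{i-1}),\qquad G_{ik}=\frac1{3K}\sum_A\sum_{w\in\mathcal T_i}\psi_{iA}(w).$$
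These are the neuron's optimal loss and its available gain over a random weight from $\mathcal T_i$. Let
$$F_i=\frac1K\sum_k\Phi(u_{ik}),\qquad \bar G_i=\frac1K\sum_kG_{ik},$$
so that $F_0=\log2$. The central quantity is the oscillation
$$\omega_i(S)=\max_{w,w'\in\mathcal T_{i+1}}\big(\Phi_S(w\cdot q_i)-\Phi_S(w'\cdot q_i)\big).$$
It dominates $|\Phi_S(u_{ik})-\Phi_S(u_{il})|$ for all $k$ and $l$.

**Lemma 8.**

(a) *$\tau_{i+1}|\langle(x-p_{ik})\mathbf 1_S\rangle|\le\omega_i(S)$ for all $k$ and all measurable $S$.*

(b) *If $A$ is a cell of neuron $(i,k)$, then $\omega_{i-1}(A)\le\sum_{w\in\mathcal T_i}\psi_{iA}(w)\le3KG_{ik}$.*

(c) *$F_{i-1}\le O_{ik}+G_{ik}\le F_{i-1}+\tau_i^2/12$.*

(d) *Suppose the network is homogeneous, $g\in\mathcal H_m(B)$, $\tau\in(0,1/2]$, and $(1-\tau)e_j\in\mathcal V_{i+1}$ for $1\le j\le K$. Then*
$$\mathbb EF_i-\Phi(g)\le B\,\mathbb E\gamma_{i,m}+\mathbb E\bar G_{i+1}/\tau+\tau .$$

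*Proof.* (a) By convexity, $\Phi_S(u_{ik}+s\tau_{i+1})-\Phi_S(u_{ik})\ge-s\tau_{i+1}\langle(x-p_{ik})\mathbf 1_S\rangle$. Choose the sign $s$ that makes the right side nonnegative.

(b) This follows from $\psi_{iA}\ge0$ on $\mathcal T_i$.

(c) The sum $O_{ik}+G_{ik}$ is the mean of $\Phi(u_{i-1,j}+s\tau_i)$ over $j$ and $s\in\{-1,0,1\}$. The first-order terms in $s$ cancel, and the remainder lies in $[0,s^2\tau_i^2/8]$.

(d) Put $r_j=x-p_{ij}$. Convexity gives
$$\Phi(u_{ij})-\Phi(g)\le\langle r_jg\rangle-\langle r_ju_{ij}\rangle .$$
The gates $c_{i+1:i+m}$ are independent of $r_j$ and distributed as $c_{1:m}$. Hence
$$\mathbb E\langle r_jg\rangle=\mathbb E\langle r_jg_{c_{i+1:i+m}}\rangle\le B\,\mathbb E\gamma_{i,m}.$$
For the other term, note that $1/\sigma'(y)=2+2\cosh y\ge4+y^2+y^4/12\ge2y^2$. Thus $\sigma'(su)u^2\le2$ for all $u$ and all $s\in[1/2,1]$. Taylor's theorem in $s$ gives
$$O_{i+1,k}\le\Phi((1-\tau)u_{ij})\le\Phi(u_{ij})+\tau\langle r_ju_{ij}\rangle+\tau^2 .$$
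Averaging over $j$ and $k$ and using (c), we obtain $-\frac1K\sum_j\langle r_ju_{ij}\rangle\le\bar G_{i+1}/\tau+\tau$. ∎

The next lemma says that a sampled weight is nearly optimal, and that it is spread out in any direction in which two nearly optimal weights differ.

**Lemma 9.** *Let $\psi$ be a continuous convex function with minimum $0$ on $\mathcal W$, and let $N=K+1$. Suppose $W$ has density proportional to $e^{-\psi/\lambda}$ on $\mathcal W$.*

(a) *$\mathbb E\psi(W)\le N\lambda$.*

(b) *If $h$ is affine and $w_0,w_1\in\mathcal W$ satisfy $h(w_0)\ne h(w_1)$, then $h(W)$ has a density bounded by*
$$\frac{2N+(\psi(w_0)+\psi(w_1))/\lambda}{|h(w_0)-h(w_1)|}.$$

*Proof.* (a) Let $Z(\beta)=\int_{\mathcal W}e^{-\beta\psi}$. Contracting $\mathcal W$ by a factor $s\in(0,1]$ about a minimiser and using convexity gives $Z(\beta/s)\ge s^NZ(\beta)$. So $\beta^NZ(\beta)$ is nondecreasing, which means $-Z'(\beta)/Z(\beta)\le N/\beta$. Take $\beta=1/\lambda$.

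(b) The density $\phi(y)$ of $h(W)$ is proportional to the integral of $e^{-\psi/\lambda}$ over the slice $\mathcal W\cap\{h=y\}$. For $s\in(0,1]$, the map $w\mapsto sw+(1-s)w_0$ sends this slice into the slice at $sy+(1-s)h(w_0)$. It multiplies volume by $s^{N-1}$ and increases $\psi$ by at most $(1-s)\psi(w_0)$. Put $a=\psi(w_0)/\lambda$. Since $e^{-(1-s)}\ge s$,
$$\phi\big(sy+(1-s)h(w_0)\big)\ge s^{N-1+a}\phi(y).$$
Integrating over $s$ and using $\int\phi=1$ gives
$$\phi(y)\,|y-h(w_0)|\le N+\psi(w_0)/\lambda .$$
Add the same inequality for $w_1$ and apply the triangle inequality. ∎

### Proof of Theorem 1

**Part (1).** Define weights layer by layer, letting $w^*_{ikA}$ be the first $W_j$ with
$$U_j\le\exp\big(-\Phi_A(W_j\cdot q_{i-1})/\lambda_i\big),$$
where $q_{i-1}$ is computed from the starred weights of earlier layers. These weights depend only on the gates and seeds. For any weights in $\mathcal W$, the logits in layer $i$ are bounded by $(b(K+1))^i$. So almost surely the accepted index is finite, and none of the comparisons is an equality.

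Condition on the gates and seeds. Suppose inductively that all weights below layer $i$ eventually equal their starred values. The finitely many earlier rounds contribute $o(1)$ to $\hat\Phi_t$. By the strong law, $\hat\Phi_t(w)\to\Phi_A(w\cdot q_{i-1})$ almost surely on a countable dense subset of $\mathcal W$. These functions share a Lipschitz constant, so the convergence is uniform. The finitely many relevant comparisons in (1) therefore stabilise, and the weight eventually equals $w^*_{ikA}$. Uniform convergence also gives
$$R_{ik}(n;\mathcal W)/n\to\Psi_{ik}:=\sum_A\psi_{iA}(w^*_{ikA}).$$

Given $\mathcal F_{i-1}$, the weights $w^*_{ikA}$ are independent over $k$ and $A$, with densities proportional to $e^{-\psi_{iA}/\lambda_i}$. Lemma 9(a) yields $\mathbb E[\Psi_{ik}\mid\mathcal F_{i-1}]\le|\mathcal C|(K+1)\lambda_i$.

**Part (2).** We first bound the total gain. Since $\Phi(u_{ik})=O_{ik}+\Psi_{ik}$, Lemma 8(c) gives
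$$\mathbb E[F_i\mid\mathcal F_{i-1}]\le F_{i-1}-\bar G_i+2|\mathcal C|K\lambda_i.\tag{3}$$
Define
$$Q_i=2(K+1)+\frac1{\lambda_i}\sum_k(3KG_{ik}+\Psi_{ik}).$$
Telescoping (3) shows that $\sum_{i\le L}\mathbb E\bar G_i\le\log2+2|\mathcal C|K\sum_{i\le L}\lambda_i$. Both $2(K+1)$ and $K(K+1)$ are at most $K^3$, so
$$\sum_{i=1}^L\lambda_i\mathbb EQ_i\le8|\mathcal C|K^3\Big(1+\sum_{i=1}^L\lambda_i\Big).\tag{4}$$

Next we show how to remove one cell from an intersection by moving up one layer. Let $A$ be a cell of neuron $(j,k)$ and let $S$ be a measurable set, where the choices of $k$, $A$ and $S$ are $\mathcal F_{j-1}$-measurable. We claim that, with conditional probability at least $1-1/(2m)$ given $\mathcal F_{j-1}$,
$$\omega_{j-1}(S\cap A)\le\lambda_jQ_j+4mQ_j\big(\omega_j(S)+\lambda_jQ_j\big).\tag{5}$$

Write $\psi=\psi_{jA}$ and $W=w^*_{jkA}$. Consider the convex differentiable functions
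$$X(w)=\Phi_{S\cap A}(w\cdot q_{j-1}),\qquad \tilde X(w)=\Phi_{A\setminus S}(w\cdot q_{j-1}).$$
Let $h$ and $\tilde h$ be their tangent affine functions at a minimiser of $X+\tilde X$ on $\mathcal W$. First-order optimality gives $h+\tilde h\ge\min_{\mathcal W}(X+\tilde X)$ on $\mathcal W$. Therefore
$$0\le X-h\le(X-h)+(\tilde X-\tilde h)\le\psi\quad\text{on }\mathcal W.\tag{6}$$
Let $\Delta=\max_{\mathcal T_j}h-\min_{\mathcal T_j}h$ and $M=\sum_{w\in\mathcal T_j}\psi(w)$. By (6) and Lemma 8(b),
$$\omega_{j-1}(S\cap A)\le\Delta+M,\qquad M\le3KG_{jk}\le\lambda_jQ_j .$$
This proves (5) if $\Delta=0$, so assume $\Delta>0$.

Choose another neuron $l\ne k$ in layer $j$, and condition also on all weights of that layer except $W$. The number $y=\Phi_S(u_{jl})-\Phi_{S\setminus A}(u_{jk})$ is then fixed, and by (6),
$$\omega_j(S)\ge|\Phi_S(u_{jk})-\Phi_S(u_{jl})|=|X(W)-y|\ge|h(W)-y|-\psi(W).$$
Put $Q'=2(K+1)+M/\lambda_j$, which is $\mathcal F_{j-1}$-measurable and at most $Q_j$. Lemma 9(b) bounds the density of $h(W)$ by $Q'/\Delta$. So $|h(W)-y|\ge\Delta/(4mQ')$ with probability at least $1-1/(2m)$. On that event,
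$$\Delta\le4mQ_j\big(\omega_j(S)+\psi(W)\big).$$
Since $\psi(W)\le\Psi_{jk}\le\lambda_jQ_j$, the claim follows.

Now fix $i\le L-m$ and choose cells $A_1,\dots,A_m$ that attain $\gamma_{i,m}$. This choice is $\mathcal F_i$-measurable. Put
$$Q=\max_{1\le s\le m}Q_{i+s},\qquad y_s=\frac{\omega_{i+s}(A_{s+1}\cap\dots\cap A_m)}{\lambda_{i+1}}\quad(0\le s<m).$$
The temperatures are nonincreasing, so Lemma 8(b) gives $y_{m-1}\le Q$. Apply (5) in layers $i+1,\dots,i+m-1$ and take a union bound. With conditional probability at least $1/2$ given $\mathcal F_i$,
$$y_{s-1}\le Q+4mQ(y_s+Q)\le9mQ\max\{y_s,Q\}\qquad\text{for all }1\le s<m .$$
On this event Lemma 8(a) gives $\gamma_{i,m}/\sqrt{\lambda_{i+1}}\le y_0\le(9mQ)^m$. As $\gamma_{i,m}$ is $\mathcal F_i$-measurable, it follows that
$$\left(\frac{\gamma_{i,m}}{\sqrt{\lambda_{i+1}}}\right)^{1/m}\le18m\,\mathbb E[Q\mid\mathcal F_i]\le18m\sum_{s=1}^m\mathbb E[Q_{i+s}\mid\mathcal F_i].$$
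Multiply by $\lambda_{i+m}\le\lambda_{i+s}$, take expectations and sum over $i$. Each term $\lambda_j\mathbb EQ_j$ occurs at most $m$ times, so (4) gives the result.

**Part (3).** The temperatures are summable. By (3), $F_i+2|\mathcal C|K\sum_{j>i}\lambda_j$ is a nonnegative supermartingale, and $\sum_i\mathbb E\bar G_i<\infty$. Hence $F_i$ converges almost surely, $\mathbb EF_i$ converges, and $\mathbb E\bar G_i\to0$.

For each $m$ the series $\sum_i\lambda_{i+m}\lambda_{i+1}^{-1/(2m)}$ diverges. Since $\gamma_{i,m}\le1$, Part (2) forces $\liminf_i\mathbb E\gamma_{i,m}=0$. Apply Lemma 8(d) along a subsequence attaining this limit, and then let $\tau\to0$. We obtain
$$\lim_i\mathbb EF_i\le\Phi(g)\qquad\text{for all }m,\ B\text{ and }g\in\mathcal H_m(B).\tag{7}$$

Let $\Phi_*$ be the $\mu$-average of the binary entropy of $f_{\mathcal G}$. Every bounded logit $u$ that is measurable with respect to the gates satisfies
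$$\Phi(u)=\Phi_*+\int\mathcal D(f_{\mathcal G},\sigma(u))\,d\mu.\tag{8}$$
Enumerate $\mathcal G$, and let $f_m$ be the conditional expectation of $f$ given its first $m$ elements (all of them, if there are fewer). For $\epsilon\in(0,1/2)$, put $g_m=\sigma^{-1}(\epsilon+(1-2\epsilon)f_m)$. This is a finite combination of indicators of intersections of at most $m$ cells, so it lies in some $\mathcal H_m(B)$.

By martingale convergence, $f_m\to f_{\mathcal G}$ almost everywhere. Bounded convergence and the convexity of $\mathcal D$ in its second argument give
$$\lim_m\Phi(g_m)-\Phi_*=\int\mathcal D\big(f_{\mathcal G},\epsilon+(1-2\epsilon)f_{\mathcal G}\big)\,d\mu\le2\epsilon\log2 .$$
With (7), this shows $\mathbb E[F_i-\Phi_*]\to0$. The variables $F_i-\Phi_*$ are nonnegative and converge almost surely, so by Fatou's lemma their limit is zero. Finally, (8) gives
$$\max_k\int\mathcal D(f_{\mathcal G},p^*_{ik})\,d\mu\le K(F_i-\Phi_*)\to0 .\qquad∎$$

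## Appendix B. Proof of Theorem 3

We keep the notation of Appendix A. Let $\tilde u_{ik}^{(t)}=\xi_{ikA}\cdot q_{i-1}^{(t)}$ for $z_t\in A$, and define the Jensen gap
$$H_{ik}=(1-\theta)\Phi(v_{ik})+\theta\Phi(\tilde u_{ik})-\Phi(u_{ik}).$$
Each round contributes a nonnegative amount to $H_{ik}$. The proposals $v_{ik}$ are $\mathcal F_{i-1}$-measurable, and
$$\Phi(v_{ik})\le O_{ik}+\rho,\qquad\mathbb E[\Phi(\tilde u_{ik})\mid\mathcal F_{i-1}]=O_{ik}+G_{ik}.$$
Lemma 8(c) and $\theta\le1/2$ therefore give
$$\mathbb E\big[\Phi(u_{ik})+G_{ik}/2+H_{ik}\big]\le\mathbb EF_{i-1}+\rho+\tau_i^2/12.\tag{9}$$
With $Y_i=\frac1K\sum_k(G_{ik}/2+H_{ik})\ge0$, this implies
$$\mathbb EY_i\le\mathbb EF_{i-1}-\mathbb EF_i+\rho+\tau_i^2/12.\tag{10}$$

Since $0\in\mathcal U_i$, we also have $\Phi(v_{ik})\le\log2+1/4$. Thus
$$\mathbb EF_i\le(1-\theta)(\log2+1/4)+\theta(\mathbb EF_{i-1}+1/48),$$
and $\mathbb EF_i\le1$ for all $i$ by induction. In particular $\mathbb E\Phi(u_{ik})\le\mathbb E\Phi(v_{ik})+2\theta$, as stated in Remark 6.

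**Part (1).** For a cell $A$ of neuron $(j,k)$, Lemma 8(b) gives
$$\omega_{j-1}(A)\le6K^2Y_j.\tag{11}$$
Suppose $\theta>0$ and $j<L$, and put $\kappa=3K/\theta\ge12$. We claim that for every $\mathcal F_{j-1}$-measurable choice of $S$,
$$\omega_{j-1}(S\cap A)\le\kappa\,\mathbb E[\omega_j(S)+KY_j\mid\mathcal F_{j-1}].\tag{12}$$

Choose $l\ne k$. Condition on $\mathcal F_{j-1}$ and on all anchors of layer $j$ except $\xi=\xi_{jkA}$. Then
$$\Phi_S(u_{jk})-\Phi_S(u_{jl})=\theta\,\Phi_{S\cap A}(\xi\cdot q_{j-1})-y-H',$$
where $y$ does not depend on $\xi$, and $H'\in[0,H_{jk}]$ is the part of the Jensen gap incurred on $S$. Hence
$$\omega_j(S)+KY_j\ge|\theta\,\Phi_{S\cap A}(\xi\cdot q_{j-1})-y| .$$
Average over the $3K$ values of $\xi$. Those maximising and minimising $\Phi_{S\cap A}(\xi\cdot q_{j-1})$ together contribute at least $\theta\,\omega_{j-1}(S\cap A)/(3K)$. This proves (12).

Let $A_1,\dots,A_m$ attain $\gamma_{i,m}$. Apply Lemma 8(a), then (12) in layers $i+1,\dots,i+m-1$, and finally (11) in layer $i+m$. This gives
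$$\tau_{i+1}\mathbb E\gamma_{i,m}\le\sum_{s=1}^ma_s\mathbb EY_{i+s},\tag{13}$$
where $a_s=K\kappa^s$ for $s<m$ and $a_m=6K^2\kappa^{m-1}$. For $m=1$ we have $a_1=6K^2$ and (12) is not used, so $\theta=0$ is allowed. The coefficients sum to at most $\Lambda_m$. Summing (13) over $i$ and telescoping (10) proves Part (1).

**Part (2).** Let $\varepsilon_i=\mathbb EF_i-\Phi(g)$, so that $\varepsilon_i\le1$. Fix $i\le L-m$ and write $\tau=\tau_{i+1}$. Lemma 8(d), Equation (13) and $\bar G_{i+1}\le2Y_{i+1}$ give
$$\tau\varepsilon_i\le(B\Lambda_m+2)\sum_{s=1}^m\mathbb EY_{i+s}+\tau^2\le\frac\Gamma{2m}\big(\varepsilon_i-\varepsilon_{i+m}+2m\tau^2\big).$$
The second inequality uses (10), $\rho\le\tau^2$ and $\Gamma/(2m)\ge2$. Rearranging,
$$\varepsilon_{i+m}\le(1-2m\tau/\Gamma)\,\varepsilon_i+2m\tau^2,\tag{14}$$
and the coefficient of $\varepsilon_i$ is nonnegative.

We show by induction that $\varepsilon_j\le2\Gamma\tau_{j+1}$ for $0\le j<L$. This is immediate if $2\Gamma\tau_{j+1}\ge1$. Otherwise $\nu_{j+1}\le\tau_{j+1}<1/(2\Gamma)$. For either schedule this implies $j+1>2\Gamma^2>m$, so we may put $i=j-m\ge0$ and $\tau=\tau_{i+1}$.

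The sequence $1/\tau_s$ is the sequence $1/\nu_s$ clipped to $[2,\rho^{-1/2}]$. Therefore
$$\frac1{\tau_{j+1}}-\frac1\tau\le\frac1{\nu_{j+1}}-\frac1{\nu_{i+1}}\le\frac m\Gamma .$$
The last step is an equality for the first schedule. For the second it follows from $\sqrt{j+1}-\sqrt{i+1}\le m\nu_{j+1}$. Consequently $\tau-\tau_{j+1}\le m\tau^2/\Gamma$. By (14) and the induction hypothesis,
$$\varepsilon_j\le(1-2m\tau/\Gamma)\,2\Gamma\tau+2m\tau^2=2\Gamma(\tau-m\tau^2/\Gamma)\le2\Gamma\tau_{j+1}.$$

Finally, (9) gives
$$\mathbb E\Phi(u_{Lk})-\Phi(g)\le\varepsilon_{L-1}+2\tau_L^2\le3\Gamma\tau_L\le3\Gamma(\sqrt\rho+\nu_L).\qquad∎$$

## Appendix C. Proof of Proposition 4

The coordinate function $z_j$ is a difference of two cell indicators. Averaging over the coordinate read by neuron $(1,1)$ shows that
$$g(z)=\frac B{2d}\sum_{j}\alpha_jz_j\in\mathcal H_1(B)\qquad\text{whenever all }|\alpha_j|\le1 .$$
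In each part we bound the expected regret on a random sequence from below. Some fixed sequence then attains the bound.

**Part (1).** Index the $d=2^n$ coordinates by vectors $j\in\{-1,1\}^n$, and let coordinate $j$ of $z_t$ equal $j_t$. Let $y_t=2x_t-1$ be independent uniform signs. Every forecaster has expected loss at least $\log2$ in each round.

Take $\alpha_j=\operatorname{sign}(j\cdot y)$, and let $T$ be a sum of $n$ independent uniform signs. Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}\ge\sqrt{n/3}$. By symmetry, for every $t$,
$$y_tg(z_t)=\frac B{2n}\mathbb E|T|\ge a:=\frac B{4\sqrt n}.$$
The loss of $g$ in each round is therefore at most
$$\log(1+e^{-a})\le\log2-a/2+a^2/8\le\log2-a/4,$$
which proves the claim.

**Part (2).** Put $\epsilon=B/(2d)\le1/2$ and $g(z)=\epsilon\sum_jz_j$. Draw the examples independently, with $z$ uniform and $\mathbb P(x=1\mid z)=\sigma(g(z))$.

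The variable $g_{-j}=g-\epsilon z_j$ has mean zero and variance at most $d\epsilon^2\le1/4$. By Chebyshev's inequality it lies in $[-1,1]$ with probability at least $3/4$. Hence
$$\mathbb E[z_j\sigma(g)]=\tfrac12\mathbb E\big[\sigma(g_{-j}+\epsilon)-\sigma(g_{-j}-\epsilon)\big]\ge\tfrac34\sigma'(3/2)\,\epsilon\ge\epsilon/10 .$$

Condition on the gates, the anchors and the past examples. The current prediction $p$ depends on at most $KL=d/2$ coordinates of $z$, so it is orthogonal to each of the others. By Pinsker's inequality and then Bessel's inequality, the expected excess loss in each round is
$$\mathbb E\,\mathcal D(\sigma(g),p)\ge2\,\mathbb E(\sigma(g)-p)^2\ge2\cdot\frac d2\cdot\frac{\epsilon^2}{100}=\frac{B^2}{800KL}.\qquad∎$$
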